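# The Class Capacity of Multiclass Linear Perceptrons with Multiplicative Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many classes a linear Perceptron can separate with a multiplicative margin $\alpha\in(0,1)$ when no norms are restricted. We consider the multiplicative margin Perceptron (MMPerc) with symmetric updates and zero initial weights. For all $K\ge4$ and all $\alpha$, the smallest dimension in which it converges on some suitably ordered training set containing all $K$ classes is, up to absolute constants,

$$1+\frac{\ln\left(1+(1-\alpha)K\right)}{\ln(1/\alpha)}.$$

For fixed $\alpha$ and growing dimension, we locate the capacity within half a bit per dimension. For fixed $\alpha$ close to 1, it exceeds the rate of every family of spherical codes and of every classifier with non-negative scores.

The softmax counterpart of the multiplicative margin is label smoothing. We prove that, with smoothing toward the class prior, $d$ features can reduce the smoothed cross-entropy below the label entropy by at most $\frac d2\ln\frac1{\alpha(2-\alpha)}$. For $d\ge2$ and equiprobable classes, this is sharp up to replacing $d$ by $d-1$ as $K\to\infty$.

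# 1 Introduction

**Multiplicative margins.** A Perceptron with a multiplicative margin accepts a training instance only if the true class still wins after its score is reduced by a fraction $\alpha$ (Kussul et al., 2001). Recent work (Rachkovskij et al., 2026) extended this rule from non-negative to arbitrary weights, introduced several variants, and derived mistake bounds.

**Choosing the margin threshold.** That work leaves the choice of $\alpha$ to cross-validation, and its synthetic experiments show a pattern. With two features, the best $\alpha$ is 0.2–0.6 for three classes but only 0.02–0.08 for ten. With ten features and ten classes, it returns to 0.4–0.6. This suggests a constraint linking $\alpha$, the number of classes $K$, and the dimension $d$.

An additive margin imposes no such constraint. Any number of classes can be separated in the plane, and rescaling the weights then makes the margin arbitrarily large.

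**Packing bounds.** When weights and instances are the same unit vectors, our question is the classical problem of spherical codes (Rankin, 1955), (Kabatiansky & Levenshtein, 1978). When scores are non-negative, it concerns perturbed identity matrices (Alon, 2009). Neither theory covers MMPerc, whose scores may be very negative and whose weights need not resemble its instances.

**Our study.** MMPerc has one invariant: its class weight vectors sum to zero. We show that this invariant alone limits the number of classes, and that the algorithm can reach the limit up to a constant factor in the dimension.

Our main **contributions** are as follows:

1. A bound on the number of classes for every linear classifier whose scores have a non-negative sum (Theorem 1).
2. The dimension that MMPerc needs on the most favorable ordered training set, up to absolute constants, for all $K\ge4$ and all $\alpha$ (Theorem 2).
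3. A separation of three variants. For small $q=1-\alpha$ and $K\ge q^{-2}$, MMPerc needs dimension $\Theta(q^{-1}\ln K)$. Non-negative scores need nearly $q^{-2}\ln K$, whereas the asymmetric learning rules need only 3 (Corollary 1).
4. A lower bound on label-smoothed cross-entropy for arbitrary features, weights and biases, sharp up to one dimension for many equiprobable classes (Theorem 3).

# 2 Background and Basic Notions

**Notation.** Throughout, $0<\alpha<1$, $q=1-\alpha$, and $L=\ln(1/\alpha)$. Note that $q\le L$. For Perceptrons, $d\ge1$ includes any bias component.

## 2.1 The Model

The matrix $\mathbf W$ has rows $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^d$. An instance $\mathbf x$ receives the scores $s_j=\langle\mathbf w_j,\mathbf x\rangle$. We say that $(\mathbf x,y)$ *meets the margin* if

$$q\,s_y>\max_{j\ne y}s_j. \tag{2.1}$$

MMPerc starts from $\mathbf W=\mathbf 0$. When (2.1) fails, it selects the highest-scoring incorrect class $c$, taking the smallest index in a tie, and updates

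$$\mathbf w_y\leftarrow\mathbf w_y+\mathbf x,\qquad \mathbf w_c\leftarrow\mathbf w_c-\mathbf x. \tag{2.2}$$

We count equality in (2.1) as a mistake so that training can leave $\mathbf W=\mathbf 0$. Training *converges* if it reaches weights at which every training instance meets the margin.

The variant MMPerc-Abs replaces $qs_y$ in (2.1) by $s_y-\alpha|s_y|$. The asymmetric variants MMPerc-Asm and MMPerc-AbsAsm use these two criteria but add $q\mathbf x$ and $(1-\alpha\operatorname{sign}s_y)\mathbf x$, respectively, to $\mathbf w_y$.

## 2.2 Centered Weights

We call $\mathbf W$ *centered* if $\sum_j\mathbf w_j=\mathbf 0$. Rule (2.2) preserves this property.

If the scores have a non-negative sum, then (2.1) forces $s_y>0$, since otherwise that sum would be negative. Consequently, MMPerc and MMPerc-Abs make identical updates, and our results for MMPerc hold for both.

## 2.3 Class Capacity

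Call $(K,d,\alpha)$ *trainable* if there are a training set in $\mathbb R^d$ containing all $K$ classes and an order of presentation under which MMPerc converges. Let $d_{\min}(K,\alpha)$ be the smallest such $d$, and let $K_{\max}(d,\alpha)$ be the largest such $K$. If $d<d_{\min}$, training fails to converge for every such data set and every order.

## 2.4 The Softmax Counterpart

For class probabilities $\mathbf p$, the cross-entropy with the smoothed target $q\mathbf e_y+\alpha\mathbf p$ is

$$\ell(\mathbf s,y)=\ln\sum_j e^{s_j}-q\,s_y-\alpha\sum_jp_js_j. \tag{2.3}$$

For uniform $\mathbf p$, this is standard label smoothing (Szegedy et al., 2016). If the scores also sum to zero, it equals $\ln\sum_je^{s_j}-qs_y$. This is the multiplicative margin hinge loss $[\max_{j\ne y}s_j-qs_y]_+$ with the hinge and maximum replaced by a log-sum-exp over all classes.

# 3 Method

## 3.1 Upper Bound on the Number of Classes

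### 3.1.1 Theorem 1 (Necessary condition for a multiplicative margin)

*Let $\mathbf W\in\mathbb R^{K\times d}$. Suppose that every class has an instance that meets the margin and whose $K$ scores have a non-negative sum. Then, for every $0<\eta\le1$,*

$$\ln K\le\frac{1+\eta}{2\eta}\Big[\big(1+(d-1)\eta\big)L+\ln\big(e(d+1)\big)\Big]. \tag{3.1}$$

*If only $\varphi K\ge2$ of the classes have such an instance, then (3.1) holds with $\varphi K$ and $\varphi\alpha$ in place of $K$ and $\alpha$.*

**Proof.** See Supplementary Note 2.1.

The choices $\eta=1$ and $\eta=d^{-1/2}$ give

$$K\le e(d+1)\,\alpha^{-d}, \tag{3.2}$$

$$\ln K\le\tfrac12(1+\sqrt d)^2L+\tfrac12(1+\sqrt d)\ln\big(e(d+1)\big). \tag{3.3}$$

## 3.2 Dimension and Capacity of MMPerc

### 3.2.1 Theorem 2 (Tight dimension bound)

*(1) For all $K\ge4$ and $0<\alpha<1$, with absolute constants,*

$$d_{\min}(K,\alpha)=\Theta\left(1+\frac{\ln(1+qK)}{L}\right). \tag{3.4}$$

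*The upper bound is attained on a set of $2K-2$ instances, after one epoch in a prescribed order.*

*(2) For fixed $\alpha$, as $d\to\infty$,*

$$\max\left\{\frac L7,\ \frac12\ln\frac1{\alpha(2-\alpha)}\right\}-o(1)\ \le\ \frac{\ln K_{\max}(d,\alpha)}{d}\ \le\ \frac L2+o(1). \tag{3.5}$$

**Proof.** See Supplementary Note 2.2.

The limiting bounds in (3.5) differ by less than $\frac12\ln2$, that is, half a bit per dimension. Their ratio is at most 3.5 and tends to 1 as $\alpha\to0$.

The construction for small $q$ divides the classes into about $1/q$ groups, each with its own coordinates. An instance gives strongly negative scores to the rival classes in its own group and ignores the other groups. Centering then raises all scores by only $O(q)$. Each group therefore needs just a code with a constant angle, which takes $O(\ln K)$ coordinates.

## 3.3 Comparison with Other Variants

### 3.3.1 Corollary 1 (Three different capacities)

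*Let $K^{-1/2}\le q<1/4$.*

*(1) For MMPerc, $d_{\min}=\Theta(q^{-1}\ln K)$.*

*(2) If every class has an instance that meets the margin with all scores non-negative, then $d=\Omega\big(q^{-2}\ln K/\ln(1/q)\big)$. This covers the original model with non-negative weights and inputs.*

*(3) There is a set in $\mathbb R^3$ containing all $K$ classes on which MMPerc-Asm and MMPerc-AbsAsm converge under any epoch-wise order. This part holds for all $K\ge3$ and $0<\alpha<1$.*

**Proof.** See Supplementary Note 2.3. Part (2) is a direct application of (Alon, 2009).

Spherical codes are also outperformed. The bound of (Kabatiansky & Levenshtein, 1978) limits the rate $d^{-1}\ln K$ of unit vectors with pairwise dot products at most $q$ to

$$(1+t)\ln(1+t)-t\ln t+o(1),\qquad t=\frac{1-\sqrt{1-q^2}}{2\sqrt{1-q^2}}.$$

As $q\to0$, this limiting rate is $O(q^2\ln(1/q))$, whereas (3.5) gives at least $q/7$. At $\alpha=0.95$, the largest value tested in (Rachkovskij et al., 2026), the former is below 0.0053 and the latter is above 0.0073.

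## 3.4 Capacity under Label Smoothing

### 3.4.1 Theorem 3 (Lower bound on the smoothed cross-entropy)

*(1) Let $(\mathbf x,y)$ have any distribution on $\mathbb R^d\times[K]$, with class probabilities $\mathbf p$ and label entropy $H(\mathbf p)$. For any scores $s_j=\langle\mathbf w_j,\mathbf x\rangle+b_j$,*

$$\mathbb E\,\ell(\mathbf s,y)\ \ge\ H(\mathbf p)-\frac d2\ln\frac1{\alpha(2-\alpha)}. \tag{3.6}$$

*(2) For fixed $d\ge2$ and $\alpha$, and uniform $\mathbf p$, there are features and weights for which, as $K\to\infty$,*

$$\mathbb E\,\ell(\mathbf s,y)\ \le\ \ln K-\frac{d-1}2\ln\frac1{\alpha(2-\alpha)}+o(1).$$

**Proof.** See Supplementary Note 2.4.

The quantity $\frac12\ln\frac1{\alpha(2-\alpha)}=\frac12\ln\frac1{1-q^2}$ is the mutual information of two Gaussian variables with correlation $q$. Without smoothing, two features can give arbitrarily small loss for any $K$. With $\alpha=0.1$, each feature gains at most 1.2 bits over the best constant prediction, whatever network computes it.

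# 4 Discussion

Theorem 1 restricts $\alpha$ before any data are seen. When $d$ is large and $\ln K=O(d)$, convergence requires $\alpha\le(1+o(1))K^{-2/d}$. This has the same direction as the experimental pattern in section 1. Our constants, however, are too large to predict the values observed with ten classes.

The symmetric and asymmetric rules differ by only $\alpha\mathbf x$ per update, yet only the symmetric rule limits the number of classes. The asymmetric rules can lower all class scores together, which removes the constraint.

## 4.1 Future Research Directions

**The exact rate.** We do not close the gap in (3.5). Its first lower bound comes from groups of spherical codes, and it is open whether a better structure exists.

**Typical data and orders.** The necessary conditions hold for all data and orders. The matching constructions use designed data and a prescribed first epoch. It remains open how close MMPerc comes to capacity under random shuffling.

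# 5 Conclusion

A multiplicative margin limits the number of classes that centered linear weights can separate, without any restriction on norms. We determined the dimension that MMPerc needs in the most favorable case up to absolute constants, and separated it from the non-negative and asymmetric variants. For label smoothing with many equiprobable classes, we determined the corresponding capacity up to one dimension.

# Supplementary Note 1: Related Work

**Codes and low-rank matrices.** For spherical codes, (Rankin, 1955) gives the upper rate $L/2$. The greedy construction (Shannon, 1959) gives the lower rate $\frac12\ln\frac1{\alpha(2-\alpha)}$. Theorem 1 recovers Rankin's exponent without symmetry or positive semidefiniteness of the score matrix. The rank bound of (Alon, 2009) assumes small off-diagonal entries of both signs. Theorem 2 shows that it fails if the lower bound on the entries is replaced by zero row sums.

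**Polytope approximation.** Bounds with $\alpha^{-d/2}$-type behavior are known for approximating convex bodies by polytopes (Barvinok, 2014), (Naszódi et al., 2020). They require control of asymmetry or centering at the volume centroid, and the latter has an unspecified factor $e^{O(d)}$. Here the origin is the mean of the class weights. A related gap between symmetric and non-symmetric bodies was found, by a different construction, in (Huang & Rudelson, 2026).

**Many classes and label smoothing.** Dimension bounds for normalized embeddings appear in (Jiang et al., 2024) and (Bangachev et al., 2026). Label smoothing with $K\le d$ is analyzed in (Guo et al., 2024). The closest result to Lemma 3 below is the self-coupling inequality of (Zou et al., 2026), which attains at least the Gaussian correlation at a given mutual information. Lemma 3 prescribes the entire conditional mean. This is what permits features that are unrelated to the weights.

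**Techniques.** Tilting a distribution along whitened linear functions is the idea behind stochastic localization (Eldan, 2013). We use it through second-order conditions at an extremum. The scaling in the proof of Theorem 1 is matrix balancing (Osborne, 1960).

# Supplementary Note 2: Proofs

## 2.1 Proof of Theorem 1

### 2.1.1 Reduction to a Matrix

Choose an instance $\mathbf x_i$ for each class $i$. By section 2.2, we may scale it so that $\langle\mathbf w_i,\mathbf x_i\rangle=1$. Put $\Delta_{ij}=1-\langle\mathbf w_j,\mathbf x_i\rangle$. We use only these properties of $\Delta$:

- its diagonal is zero and its other entries are at least $\alpha$;
- its rank is at most $d+1$;
- the mean of its entries is at most 1.

If only $\varphi K$ classes have suitable instances, restrict $\Delta$ to those classes. Each row still has sum at most $K$, so $\varphi\Delta$ has the three properties with $\varphi\alpha$ in place of $\alpha$. It therefore suffices to derive (3.1) from them.

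### 2.1.2 An Extremal Distribution

Let $\beta=1+\eta$, $\delta=1/(d+1)$, and $\tau=\alpha(1-\delta)$. Fix $\kappa>0$ with

$$\kappa\big(1+(d-1)\eta\big)<1. \tag{S1}$$

For a probability vector $\mathbf p$ and $\mathbf z\in\mathbb R^K$, define

$$\Phi(\mathbf p,\mathbf z)=\sum_{i,j}p_ip_j\Delta_{ij}e^{z_i-z_j},\qquad \Phi(\mathbf p)=\inf_{\mathbf z}\Phi(\mathbf p,\mathbf z),$$

$$F(\mathbf p)=\ln\max\{\Phi(\mathbf p),\tau\}+2\kappa\ln\|\mathbf p\|_\beta.$$

If $\mathbf p'\ge(1-\varepsilon)\mathbf p$ entrywise, then $\Phi(\mathbf p')\ge(1-\varepsilon)^2\Phi(\mathbf p)$. Hence $F$ is lower semicontinuous and has a minimizer $\mathbf p$. We claim that $\Phi(\mathbf p)\le\tau$.

Suppose otherwise, and restrict all indices to the support of $\mathbf p$, which has at least two elements. All off-diagonal coefficients are positive, so some $\mathbf z$ attains the infimum. Put

$$M_{ij}=\frac{p_ip_j\Delta_{ij}e^{z_i-z_j}}{\Phi(\mathbf p)},\qquad \nu_i=\frac{p_i^\beta}{\sum_jp_j^\beta},\qquad D=\operatorname{diag}(\boldsymbol\nu).$$

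The entries of $M$ sum to 1. Stationarity in $\mathbf z$ shows that its row sums and column sums form the same vector $\boldsymbol\mu$.

For small $\mathbf g$, let $p_i'=p_i(1+g_i)/(1+\langle\mathbf p,\mathbf g\rangle)$. Then $\max\{\Phi(\mathbf p'),\tau\}\le\Phi(\mathbf p',\mathbf z)$. The inequality $F(\mathbf p')\ge F(\mathbf p)$ thus gives

$$\ln\big(1+2\langle\boldsymbol\mu,\mathbf g\rangle+\mathbf g^\top M\mathbf g\big)+\frac{2\kappa}\beta\ln\sum_i\nu_i(1+g_i)^\beta-2(1+\kappa)\ln\big(1+\langle\mathbf p,\mathbf g\rangle\big)\ge0.$$

The first-order terms must vanish, so

$$\boldsymbol\mu+\kappa\boldsymbol\nu=(1+\kappa)\mathbf p. \tag{S2}$$

Whenever $\langle\mathbf p,\mathbf g\rangle=0$, the second-order terms give

$$\mathbf g^\top(M+\kappa\eta D)\mathbf g\ \ge\ 2\langle\boldsymbol\mu,\mathbf g\rangle^2+\kappa\beta\langle\boldsymbol\nu,\mathbf g\rangle^2\ \ge\ 0. \tag{S3}$$

Write an arbitrary $\mathbf g$ as $\mathbf h+t\mathbf 1$ with $\langle\mathbf p,\mathbf h\rangle=0$. By (S2), (S3), and $\eta\le1$,

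$$\mathbf g^\top(M+\kappa D)\mathbf g=\mathbf h^\top(M+\kappa D)\mathbf h+(1+\kappa)t^2\ge0. \tag{S4}$$

### 2.1.3 The Trace Argument

The matrix $T=D^{-1}M$ is non-negative and irreducible, with zero trace and rank at most $d+1$. Let $\mathbf v>0$ be its Perron vector, so that $M\mathbf v=\lambda D\mathbf v$. Then

$$\lambda=\sum_{i,j}M_{ij}\frac{v_j}{v_i}=\frac{\Phi(\mathbf p,\mathbf z-\ln\mathbf v)}{\Phi(\mathbf p)}\ge1.$$

Use the inner product $\mathbf g^\top D\mathbf h$. Choose an orthonormal basis $\mathbf f_0,\dots,\mathbf f_n$ of the range of $T$, where $n\le d$, such that $\mathbf f_0$ is proportional to $\mathbf v$ and $\langle\mathbf p,\mathbf f_k\rangle=0$ for $k\ge2$. This is possible because the last condition has codimension at most one.

Apply (S4) to $\mathbf f_1$ and (S3) to the later vectors:

$$0=\operatorname{tr}T=\sum_{k=0}^n\mathbf f_k^\top M\mathbf f_k\ \ge\ 1-\kappa-(d-1)\kappa\eta.$$

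This contradicts (S1), which proves the claim.

### 2.1.4 Combining the Bounds

Pairing the terms $(i,j)$ and $(j,i)$ and using $e^t+e^{-t}\ge2$ gives $\Phi(\mathbf p)\ge\alpha(1-\|\mathbf p\|_2^2)$. The claim then implies $\|\mathbf p\|_\beta^2\ge\|\mathbf p\|_2^2\ge\delta$. Hence $F(\mathbf p)\ge\ln\tau+\kappa\ln\delta$.

At the uniform distribution, $\Phi\le1$, so $F\le-(2\kappa\eta/\beta)\ln K$. Therefore,

$$\frac{2\eta}\beta\ln K\le\frac1\kappa\Big(L+\ln\big(1+\tfrac1d\big)\Big)+\ln(d+1).$$

Let $1/\kappa$ decrease to $1+(d-1)\eta\le d$, and use $d\ln(1+1/d)\le1$. This gives (3.1). **Q.E.D.**

## 2.2 Proof of Theorem 2

A *configuration* consists of centered weights and one instance per class that meets the margin.

### 2.2.1 Necessary Conditions

The weights of MMPerc are centered, so Theorem 1 applies at convergence. The upper bound in (3.5) follows from (3.3).

Put $t=dL$. By (3.2) and $q\le L$, we have $qK\le2e\,t\,e^t$. Thus

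$$1+qK\le e^t(1+2et)\le e^{(1+2e)t}.$$

Together with $d\ge1$, this proves the lower bound in (3.4).

### 2.2.2 Reaching a Configuration by Training

**Lemma 1.** *If a configuration with $N\ge2$ classes exists in $\mathbb R^d$, then $(N+2,d+3,\alpha)$ is trainable, in one epoch of $2N+2$ instances.*

**Proof.** Let the configuration have weights $\mathbf v_j$ and instances $\mathbf a_j$. Add two classes $A$ and $B$, and give them the two smallest indices. Fix $h$ with $h^2>\max_{i,j}\langle\mathbf v_i,\mathbf a_j-\mathbf v_j\rangle$, and then take $\varepsilon>0$ sufficiently small. Present the following instances in $\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R$:

1. $(1,\mathbf 0,0,-\varepsilon)$, with label $A$.
2. For each $j$ in turn, $\mathbf x_j=(1,\varepsilon\mathbf a_j,0,0)$ with label $j$, followed by $\mathbf z_j=(1,\varepsilon(\mathbf a_j-\mathbf v_j),\varepsilon h,0)$ with label $A$.
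3. $(1,\mathbf 0,0,\varepsilon)$, with label $B$.

The first update has competitor $B$. It sets the first weight components of $A$ and $B$ to $1$ and $-1$. Throughout the epoch, each score equals the first weight component of its class up to $O(\varepsilon^2)$.

Consequently, $\mathbf x_j$ causes an update with competitor $A$, which moves the component 1 from $A$ to $j$. Next, $\mathbf z_j$ causes an update with competitor $j$, which moves it back. The last instance causes an update with competitor $A$. Since $\sum_j\mathbf v_j=\mathbf 0$, the final weights are

$$\mathbf w_j=(0,\varepsilon\mathbf v_j,-\varepsilon h,0),\qquad \mathbf w_A=(0,\mathbf 0,N\varepsilon h,-2\varepsilon),\qquad \mathbf w_B=(0,\mathbf 0,0,2\varepsilon).$$

On $\mathbf x_j$, the original classes have their original scores multiplied by $\varepsilon^2$, while $A$ and $B$ score zero. On every other instance, the true class has a positive score and all other scores are non-positive. So every instance meets the margin. **Q.E.D.**

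### 2.2.3 Grouped Codes

The following is the standard greedy bound.

**Lemma 2.** *For $n\ge2$ and $0<\rho<1$, there is a set $\mathcal C=-\mathcal C$ of at least $2(1-\rho^2)^{-(n-1)/2}$ unit vectors in $\mathbb R^n$ whose pairwise dot products are below $\rho$.*

**Proof.** Add antipodal pairs for as long as possible. The closed caps of angular radius $\theta=\arccos\rho$ around the chosen points then cover the sphere. The substitution $\sin\phi=\sin\theta\sin\psi$ gives

$$\int_0^\theta\sin^{n-2}\phi\,d\phi\le\sin^{n-1}\theta\int_0^{\pi/2}\sin^{n-2}\psi\,d\psi.$$

So each cap has normalized area at most $\frac12(1-\rho^2)^{(n-1)/2}$. **Q.E.D.**

Divide $N$ classes into $m$ groups of size at most $\lceil N/m\rceil\le|\mathcal C|$. Assign each class $i$ a vector $\mathbf u_i\in\mathcal C$, with distinct vectors within a group. Divide $\mathbb R^{m(n+1)}$ into $m$ blocks. In the block of the group of $i$, put

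$$\mathbf w_i=(\mathbf u_i,1),\qquad \mathbf x_i=(\mathbf u_i,-\rho),$$

with zeros in the other blocks. On $\mathbf x_i$, class $i$ scores $1-\rho$. The other classes in its group have scores in $[-1-\rho,0)$, and all remaining classes score zero.

Now subtract the mean weight vector from every $\mathbf w_j$. This centers the weights and adds a common amount $\sigma_i$ to all scores of $\mathbf x_i$. The margin is met provided that

$$\alpha\sigma_i<q(1-\rho). \tag{S5}$$

In general,

$$\sigma_i\le(1+\rho)\frac{\lceil N/m\rceil-1}{N}<\frac{1+\rho}m. \tag{S6}$$

If every group uses all of $\mathcal C$, then $\sigma_i=\rho/m$, because the vectors of $\mathcal C$ sum to zero.

### 2.2.4 Upper Bound in (3.4)

By Lemma 1 with $N=K-2$, it suffices to find a configuration in dimension $O(1+\ln(1+qN)/L)$.

(1) Let $\alpha\le1/16$. Take $m=1$ and $\rho=1-2\alpha$. Then (S6) implies (S5). Since $1-\rho^2\le4\alpha\le\sqrt\alpha$, the choice $n=2+\lceil4\ln N/L\rceil$ gives $|\mathcal C|\ge N$. Finally, $\ln N\le\ln(1+qN)+L$.

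(2) Let $\alpha>1/16$, so that $q\le L\le3q$, and put $m=\lceil3/q\rceil$.

If $N>m$, take $\rho=1/2$. Again, (S6) implies (S5). The groups have size at most $1+qN$, and $qN>3$, so $n=O(\ln(1+qN))$ suffices. The dimension is $m(n+1)=O(\ln(1+qN)/L)$.

If $N\le m$, take $\mathbf w_i=\mathbf x_i=\mathbf e_i\in\mathbb R^N$ and center the weights. All incorrect scores are then negative. Since $qN\le4$, we have $N=O(\ln(1+qN)/L)$.

### 2.2.5 Lower Bounds in (3.5)

Use $m$ full groups and put $\xi=q/\alpha$, so that $L=\ln(1+\xi)$. Condition (S5) becomes $\rho/(1-\rho)<m\xi$. Let $n\to\infty$, and then let $\rho$ increase to its allowed limit. By Lemmas 1 and 2, padding with zero coordinates if needed,

$$\liminf_{d\to\infty}\frac{\ln K_{\max}}d\ge\frac{f(m\xi)}{2m},\qquad f(t)=\ln\frac{(1+t)^2}{1+2t}.$$

For $m=1$, the right side is $\frac12\ln\frac1{\alpha(2-\alpha)}$.

The function $f$ is concave on $[1,2]$, with $f(1)=\ln\frac43>\frac27$ and $f(2)=\ln\frac95>\frac47$. So $f(t)\ge2t/7$ on that interval. If $\xi\le2$, choose $m$ with $m\xi\in[1,2]$. The rate is then at least $\xi/7\ge L/7$. If $\xi>2$, take $m=1$ and use $f(\xi)\ge L-\ln2\ge2L/7$. **Q.E.D.**

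## 2.3 Proof of Corollary 1

(1) This follows from (3.4), since $\sqrt K\le qK\le K$ and $L=\Theta(q)$.

(2) The normalized score matrix has rank at most $d$, unit diagonal, and other entries in $[0,q]$. By (Alon, 2009, Theorem 1.1), a $K\times K$ matrix with unit diagonal and other entries of absolute value at most $q$, where $K^{-1/2}\le q<1/4$, has rank $\Omega(q^{-2}\ln K/\ln(1/q))$.

(3) Let $\mathbf u_i$ be equally spaced on the unit circle, and put $\rho=\cos(2\pi/K)$. Take $\mathbf x_i=(\mathbf u_i,1)$, and let $\mathbf U$ have rows $(\mathbf u_j,-\rho)$. Under $\mathbf U$, each true score is $1-\rho$ and all other scores are non-positive.

Every update matrix $\mathbf Z$ of either asymmetric rule therefore satisfies

$$\langle\mathbf U,\mathbf Z\rangle\ge q(1-\rho),\qquad\langle\mathbf W,\mathbf Z\rangle\le0,\qquad\|\mathbf Z\|^2\le10.$$

As in (Novikoff, 1962), after $M$ updates we have $Mq(1-\rho)\le\|\mathbf U\|\sqrt{10M}$. So $M$ is bounded. **Q.E.D.**

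## 2.4 Proof of Theorem 3

### 2.4.1 A Coupling with a Prescribed Conditional Mean

Fix $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^d$. For a probability vector $\mathbf p$ and $0\le r<1$, let $\Pi(\mathbf p,r)$ be the set of joint distributions $\pi$ on $[K]^2$ with both marginals $\mathbf p$ and

$$\sum_j\pi_{ij}\mathbf w_j=p_i\Big(r\,\mathbf w_i+(1-r)\sum_jp_j\mathbf w_j\Big)\quad\text{for all }i.$$

This set contains $r\operatorname{diag}(\mathbf p)+(1-r)\mathbf p\mathbf p^\top$. Let $V(\mathbf p,r)$ be the minimum of the mutual information $I(\pi)$ over it.

**Lemma 3.** $V(\mathbf p,r)\le\frac d2\ln\frac1{1-r^2}$.

**Proof.** The constraints have a fixed coefficient matrix and a right side that is continuous in $(\mathbf p,r)$. Non-empty polyhedra with a fixed coefficient matrix vary continuously with the right side in the Hausdorff metric (Hoffman, 1952). Hence $V$ is continuous. Also, $V\le\ln K$ and $V(\mathbf p,0)=0$.

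Fix $d'>d$ and put $\psi(r)=\frac{d'}2\ln\frac1{1-r^2}$. Suppose that $V-\psi$ is positive somewhere. Then it attains its maximum at some $(\mathbf p,r)$ with $0<r<1$.

Discard the classes with $p_i=0$. The sets $\Pi$ are unchanged by an affine change of coordinates on the affine hull of the weights. We may therefore assume that

$$\mathbf w_i\in\mathbb R^n,\quad n\le d,\qquad\sum_ip_i\mathbf w_i=\mathbf 0,\qquad\sum_ip_i\mathbf w_i\mathbf w_i^\top=\mathbf I.$$

The minimizing $\pi$ is strictly positive, because a strictly positive feasible point exists and $t\ln t$ has slope $-\infty$ at zero. Lagrange multipliers then give

$$\pi_{ij}=p_ip_je^{S_{ij}},\qquad S_{ij}=a_i+b_j+\langle\boldsymbol\theta_i,\mathbf w_j\rangle.$$

For any matrix $S'$ of this form, define

$$G(\mathbf p',r',S')=\sum_ip_i'\Big[r'S'_{ii}+(1-r')\sum_jp_j'S'_{ij}-\ln\sum_jp_j'e^{S'_{ij}}\Big].$$

For every $\pi'\in\Pi(\mathbf p',r')$, the terms outside the logarithm sum to $\sum_{i,j}\pi'_{ij}S'_{ij}$. Gibbs' inequality, applied to each row, therefore gives $G(\mathbf p',r',S')\le V(\mathbf p',r')$. Equality holds at $(\mathbf p,r,S)$. Thus $G-\psi$ is maximal at this point.

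Differentiating in $r'$ gives

$$\sum_ip_i\langle\boldsymbol\theta_i,\mathbf w_i\rangle=\psi'(r)=\frac{d'r}{1-r^2}. \tag{S7}$$

Now fix a coordinate $l$. Let $g_i$ be the $l$-th component of $\mathbf w_i$, and put $T_l=\sum_ip_i\theta_{il}g_i$. Consider the perturbation

$$p_i'=p_i(1+\varepsilon g_i),\qquad S_{ij}'=S_{ij}+\varepsilon t g_j.$$

The terms of $G$ outside the logarithm have $\varepsilon^2$-coefficient $t+(1-r)T_l$. The constraints on $\pi$ give

$$\sum_jp_j'e^{S'_{ij}}=1+\varepsilon(1+t)rg_i+\varepsilon^2\Big(t+\frac{t^2}2\Big)\sum_j\frac{\pi_{ij}}{p_i}g_j^2+O(\varepsilon^3).$$

Since $\sum_{i,j}\pi_{ij}g_j^2=1$, the full $\varepsilon^2$-coefficient of $G$ is

$$(1-r)T_l-(1+t)r-\frac{t^2}2+\frac{(1+t)^2r^2}2.$$

By maximality, it is non-positive. For $t=-r/(1+r)$, the last two terms cancel, and we obtain $T_l\le r/(1-r^2)$. Summing over the $n\le d$ coordinates contradicts (S7). Hence $V\le\psi$, and letting $d'$ decrease to $d$ proves the lemma. **Q.E.D.**

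### 2.4.2 Lower Bound on the Loss

Take a minimizing $\pi\in\Pi(\mathbf p,q)$, and write $\pi(j|i)=\pi_{ij}/p_i$. For an instance with label $i$, Gibbs' inequality gives

$$\ln\sum_je^{s_j}\ge\sum_j\pi(j|i)s_j+H\big(\pi(\cdot|i)\big).$$

Substitute this into (2.3). By the definition of $\Pi$, every term involving $\mathbf x$ cancels:

$$\ell(\mathbf s,i)\ge H\big(\pi(\cdot|i)\big)+\sum_j\pi(j|i)b_j-qb_i-\alpha\sum_jp_jb_j.$$

On averaging over $i$, the biases cancel too, because both marginals are $\mathbf p$. So $\mathbb E\,\ell\ge H(\mathbf p)-I(\pi)$. Lemma 3 and the identity $1-q^2=\alpha(2-\alpha)$ give (3.6).

### 2.4.3 Sharpness

Draw the $\mathbf w_j$ independently and uniformly from the unit sphere. Use zero biases and $\mathbf x=\lambda\mathbf w_y$, where $\lambda\ge0$. Let $t$ be one coordinate of a uniform unit vector, and put $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda t}$.

The average over $y$ of $\frac1K\sum_js_j$ is $\lambda\|\frac1K\sum_j\mathbf w_j\|^2\ge0$. By Jensen's inequality, some choice of weights therefore satisfies

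$$\ln K-\mathbb E\,\ell\ge q\lambda-\ln\big(e^{\Lambda(\lambda)}+e^\lambda/K\big).$$

As $K\to\infty$, the right side tends to $q\lambda-\Lambda(\lambda)$.

Let $\mathbb E_\lambda$ denote expectation under the density proportional to $e^{\lambda t}(1-t^2)^{(d-3)/2}$. Its mean $\mu=\Lambda'(\lambda)$ increases from 0 to 1 with $\lambda$. Integration by parts gives

$$(d-1)\mu=\lambda\,\mathbb E_\lambda(1-t^2)\le\lambda(1-\mu^2).$$

Choose $\lambda$ with $\Lambda'(\lambda)=q$. Then

$$q\lambda-\Lambda(\lambda)=\int_0^q(\Lambda')^{-1}(\mu)\,d\mu\ \ge\ \int_0^q\frac{(d-1)\mu}{1-\mu^2}\,d\mu=\frac{d-1}2\ln\frac1{\alpha(2-\alpha)}.$$

**Q.E.D.**
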